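\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\term}[1]{\textit{#1}}
\newcommand{\Abs}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\err}[1]{\mathcal{E}({#1})}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}

\begin{document}

\title{\textbf{The implicit bias of flooding is orthogonal\\to that of gradient descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flooding holds the average training loss near a level $\theta$ by switching between gradient descent and ascent. \citet{hn24} hypothesized that fixing the mean does too little to control model complexity or test loss, and proposed soft ascent-descent (SoftAD) instead. But where does flooding go if we let it run? We answer this for full-batch linear classification with the logistic or exponential loss and a small fixed step size. For almost every separable dataset and every small flood level, we give an exact criterion for the iterates to diverge, and we identify the limit of $w_t/\log t$. This limit is orthogonal to every support vector, so it has zero margin and is orthogonal to the limit of gradient descent. In overparameterized models, one example that is not a support vector suffices for divergence, and we extend the analysis to all flood levels. The cost goes beyond norm and loss. On a high-dimensional mixture of two Gaussians that gradient descent and SoftAD learn with vanishing error, flooding tends to chance level from every initial point, at any flood level for the exponential loss and at small levels for the logistic loss. On a second distribution, its error exceeds $1-\varepsilon$ at every flood level below the initial loss.
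\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

When a model can fit its training data in many ways, the training objective does not determine performance at test time. The choice among equally good candidates is made by the optimizer, and this choice is called its implicit bias. The basic example is linear classification of separable data, where gradient descent (GD) converges in direction to the classifier with the largest margin \citep{soudry18,jt21}.

The question is especially pressing for the flooding method of \citet{ishida20}. Flooding descends when the average loss is above a threshold and ascends when it is below, so a whole hypersurface of candidates is optimal. Its inventors expected the iterates to wander along this surface toward flat regions that generalize better. \citet{karakida23} supported this picture by showing that an ascent step followed by a descent step is a finite-difference step on the squared gradient norm. That identity concerns two iterations, and does not say which classifier is eventually obtained.

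\citet{hn24} took a more skeptical view. Their hypothesis was that a constraint on the mean loss cannot be relied upon to keep the model simple and the test loss small while also keeping accuracy high. Their alternative, SoftAD, pulls each individual loss toward the threshold, and in experiments it gave smaller norms and smaller gaps between test and training loss. Their formal guarantees concern stationarity, with essentially the same rate for both methods, and they left the regularization effect without a theoretical explanation.

In this work, we determine the implicit bias of flooding for linear classifiers, and we prove a strong form of this hypothesis in that setting. Flooding moves the whole loss budget onto a subset of the examples, which at small flood levels is exactly the set of support vectors. To push the other losses to zero while the losses on this subset stay put, the weights must diverge in a direction orthogonal to the subset. The limiting decision boundary thus passes through every support vector, and we show that this can destroy accuracy on problems that GD and SoftAD both solve. Our theorems concern the actual discontinuous update, with a fixed step size and an infinite horizon. We know of no earlier result that identifies the limit of flooding or its test error.

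Notation is set up in \S\ref{sec:bg}. We describe the limit of flooding in \S\ref{sec:bias}, and its consequences for test error in \S\ref{sec:stat}. Limitations are discussed in \S\ref{sec:conclusion}. Further references and all proofs are in the appendix.

\section{Background}\label{sec:bg}

Given an input $x\in\RR^d$ with label $y\in\{-1,1\}$, we write $z=yx$. The \term{test error} of $w\in\RR^d$ is $\err{w}=\mathbf{P}\{\ip{z}{w}\le0\}$, with $z$ a fresh example. The training examples $z_1,\ldots,z_n$ are the rows of a matrix $Z$, and $K=ZZ^\top$. We always assume that they are \term{separable}, meaning that $Zw>0$ for some $w$. Inequalities between vectors and the product $\circ$ are taken coordinatewise, $\one$ is the all-ones vector, and $\Abs{\cdot}$ is the Euclidean or operator norm.

The loss is either \term{logistic}, $\ell(m)=\log(1+e^{-m})$, or \term{exponential}, $\ell(m)=e^{-m}$. In both cases $\ell'(m)=-\psi(\ell(m))$, with $\psi(s)=1-e^{-s}$ and $\psi(s)=s$ respectively. We write
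\[
L_i(w)=\ell(\ip{z_i}{w}),\qquad R(w)=\sum_{i=1}^n\pi_iL_i(w),\qquad \sigma_i=\pi_i\psi(L_i),
\]
so that $\nabla R=-Z^\top\sigma$. The weights are $\pi_i=1/n$ unless stated otherwise. We call the vector $L(w)$ the \term{loss profile} of $w$.

\subsection{Flooding and SoftAD}

Fix a flood level $\theta>0$, a step size $\alpha>0$ and an initial point $w_0$. We study the two full-batch updates as formulated by \citet{hn24}. \term{Flooding} is
\begin{equation}\label{eq:flood}
w_{t+1}=w_t-\alpha s_t\nabla R(w_t),
\end{equation}
where $s_t=1$ if $R(w_t)\ge\theta$ and $s_t=-1$ otherwise.\footnote{They set $s_t=0$ at an exact tie. If $R(w_0)\ne\theta$, ties occur for only countably many $\alpha$. Indeed, for each finite sequence of signs, $R(w_t)-\theta$ is an analytic function of $\alpha$ that is non-zero at $\alpha=0$.} With $\phi(s)=s/\sqrt{1+s^2}$, \term{SoftAD} is
\begin{equation}\label{eq:softad}
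w_{t+1}=w_t-\alpha\sum_{i=1}^n\pi_i\,\phi(L_i(w_t)-\theta)\,\nabla L_i(w_t).
\end{equation}
Throughout, ``for small $\alpha$'' means for every fixed $\alpha$ below a positive threshold, which may depend on all quantities fixed before it. The step size never changes with $t$.

\subsection{Links to margins}\label{sec:margins}

Let $\wh w$ be the shortest vector with $Zw\ge\one$. Its margin is $\gamma=1/\Abs{\wh w}$, and its \term{support vectors} are indexed by $\wh S=\{i:\ip{z_i}{\wh w}=1\}$. For any $w_0$ and small $\alpha$, GD on $R$ satisfies $w_t/\log t\to\wh w$ \citep[Thm.~3]{soudry18}.

We call the data \term{generic} if two conditions hold. First, any $\min\{n,d\}$ examples are linearly independent. Second, if $I$ is a non-empty set of at most $d$ indices and $w_I$ is the shortest vector with $\ip{z_i}{w_I}=1$ for $i\in I$, then $\ip{z_j}{w_I}\ne1$ for all $j\notin I$. Almost every dataset is generic, by Fubini's theorem.

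By the optimality conditions and Carath\'eodory's theorem, $\wh w$ is a positive combination of linearly independent support vectors. For generic data there are no other support vectors. Hence $\gamma^2\wh w=Z^\top p^*$ for a probability vector $p^*$ whose support is exactly $\wh S$. Any probability vector $p$ has $\Abs{Z^\top p}\ge\gamma\ip{\wh w}{Z^\top p}\ge\gamma$, and the equality cases show that $p^*$ is the unique minimizer of $\Abs{Z^\top p}$.

\section{The implicit bias of flooding}\label{sec:bias}

The program that defines $\wh w$ gives every support vector a margin of one. Flooding solves the program in which that one is replaced by zero. Define
\[
\mathcal{P}=\left\{u\in\RR^d:\ \ip{z_i}{u}=0\text{ for }i\in\wh S,\quad\ip{z_i}{u}\ge1\text{ for }i\notin\wh S\right\}.
\]

\begin{thm}[Small flood levels, any dimension]\label{thm:main}
Let the data be separable and generic, and fix $w_0\in\RR^d$ and $\varepsilon>0$. There is $\theta_0>0$ such that for every $\theta<\theta_0$ and for small $\alpha$, Flooding has the following properties.
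\begin{enumerate}
\item[(a)] $\limsup_t\Abs{L(w_t)/(n\theta)-p^*}\le\varepsilon$.
\item[(b)] If $\mathcal{P}$ is non-empty, then $L_i(w_t)=O(1/t)$ for each $i\notin\wh S$, and
\[
\frac{w_t}{\log t}\to\wh u=\operatorname*{arg\,min}_{u\in\mathcal{P}}\Abs{u}.
\]
\item[(c)] The iterates are bounded if and only if $\mathcal{P}$ is empty or every example is a support vector.
\end{enumerate}
\end{thm}

Since $\wh w$ lies in the span of the support vectors, we have $\ip{\wh u}{\wh w}=0$. Whenever Flooding diverges, its angle with GD therefore tends to a right angle, and the distance from each support vector to its decision boundary tends to zero. If $d\ge n$, then $\mathcal{P}$ is never empty, so one example outside $\wh S$ is enough for divergence. Note also that $\wh u$ does not depend on $\theta$, $\alpha$ or $w_0$. Although $\theta=0$ gives GD, letting $\theta\to0$ does not bring the limit any closer to that of GD.

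\begin{rmk}[Comparison with gradient regularization]
At small $\theta$ we have $\Abs{\nabla R}\approx\theta\Abs{Z^\top p}$ with $p=L/(n\theta)$. Reducing the gradient norm at fixed risk, as the identity of \citet{karakida23} suggests, thus amounts to solving the dual margin problem. By part (a), Flooding succeeds at this. The max-margin direction then appears in its negative gradient, while its weights move in an orthogonal direction.
\end{rmk}

\subsection{Initial comparison with SoftAD}

In overparameterized models the behavior of SoftAD is elementary.

\begin{prop}[Limit of SoftAD]\label{prop:softad}
Let the examples be linearly independent. For any $\theta>0$, any $w_0$ and small $\alpha$, SoftAD converges to the point of $\{w:Zw=\ell^{-1}(\theta)\one\}$ closest to $w_0$. For $w_0=0$, this point is $\ell^{-1}(\theta)Z^\top K^{-1}\one$.
\end{prop}

As an illustration, take $z_1=(1,0)$, $z_2=(2,1)$ and small $\theta$. GD diverges along $(1,0)$, SoftAD converges to a multiple of $(1,-1)$, and Flooding diverges along $(0,1)$. Informally, Flooding takes its descent steps where the losses are slightly higher, and its ascent steps where they are slightly lower. The second loss is twice as sensitive to this oscillation as the first, in relative terms. When the pushes on the first example balance, those on the second leave a surplus of descent.

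The comparison extends to test loss. For the logistic loss and an integrable test distribution, if $w_t/\log t\to u$, then dominated convergence gives
\[
\mathbf{E}\,\ell(\ip{z}{w_t})/\log t\to\mathbf{E}\max\{0,-\ip{z}{u}\}.
\]
If $\ip{z}{u}<0$ with positive probability, both the norm and the loss generalization gap of Flooding grow like $\log t$. Under Proposition \ref{prop:softad}, both stay bounded for SoftAD.

\subsection{Convergence at arbitrary flood levels}\label{sec:general}

Here we allow any positive weights $\pi_i$ that sum to one. The profiles with risk $\theta$ lie in the simplex $\Delta=\{L\ge0:\ip{\pi}{L}=\theta\}$. As functions of $L$, define
\begin{equation}\label{eq:defs}
V=\tfrac12\sigma^\top K\sigma,\qquad g_i=\psi'(L_i)(K\sigma)_i,\qquad\lambda=\frac{\sigma^\top K(\sigma\circ g)}{\sigma^\top K\sigma},\qquad h=g-\lambda\one.
\end{equation}
Thus $V=\Abs{\nabla R}^2/2$ and $\partial V/\partial L_i=\pi_ig_i$. A profile $L\in\Delta$ is \term{critical} if $h_i=0$ whenever $L_i>0$. Equivalently, it is a critical point of $V$ on the open face of $\Delta$ that contains it. Put $r_i=1/\psi'(L_i)$, which is $e^{L_i}$ for the logistic loss and $1$ for the exponential loss. A critical profile with support $S$ satisfies
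\begin{equation}\label{eq:crit}
(K\sigma)_i=\lambda r_i\ \ (i\in S),\qquad h_i=(K\sigma)_i-\lambda\ \ (i\notin S),\qquad\lambda>0,
\end{equation}
where positivity follows from $\lambda\ip{\sigma}{r}=2V>0$. We call the problem \term{regular} if there are finitely many critical profiles, and each has $h_i\ne0$ off its support.

\begin{thm}[Any flood level, overparameterized case]\label{thm:general}
Fix $\theta>0$ and the weights, and let $d\ge n$. Almost every dataset is linearly independent and regular. For any such dataset, any $w_0$, any $\varepsilon>0$ and small $\alpha$, there is a critical profile $L^*$, with support $S$, such that Flooding satisfies
\[
\limsup_t\Abs{L(w_t)-L^*}\le\varepsilon,\qquad w_t/\log t\to u=Z^\top\nu.
\]
Here $\ip{z_i}{u}=0$ for $i\in S$, while for $i\notin S$ we have $L_i(w_t)=O(1/t)$ and
\begin{equation}\label{eq:kkt}
\ip{z_i}{u}\ge1,\qquad\nu_i\left(\ip{z_i}{u}-1\right)=0,\qquad\nu_ih_i(L^*)\ge0.
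\end{equation}
The iterates are bounded if and only if $S$ contains every index.
\end{thm}

For the exponential loss, (\ref{eq:crit}) shows that a critical profile of full support requires $K^{-1}\one>0$, in which case every example is a support vector. Apart from that case, Flooding diverges at every flood level and from every initial point.

\section{Consequences for test error}\label{sec:stat}

\subsection{Overview of the learning problems}

We consider two problems, each with uniformly random labels and $n$ independent training examples. It suffices to specify the law of $z$.

\paragraph{Two Gaussians}
Here $z\sim\mathcal{N}(\mu,I_d)$. Writing $\kappa=d/n$, we let $n\to\infty$ with
\begin{equation}\label{eq:regime}
1\ll\kappa\ll\log n,\qquad\kappa^{1/2}\ll\Abs{\mu}^2\ll\kappa^{3/4},
\end{equation}
where $a\ll b$ means $a/b\to0$. The lower bound on $\Abs{\mu}$ is the usual condition for the max-margin classifier to succeed \citep{cl21}. The upper bound on $\kappa$ keeps us below the dimension at which all examples become support vectors \citep{hsu21,ash21}.

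\paragraph{Three groups with private features}
Fix $\varepsilon\in(0,1)$, and put $M=2^{8/\varepsilon}$ and $A=5M^2$. With $e_j$ the standard basis of $\RR^{3+n^3}$, let
\[
\mu_1=e_1,\qquad\mu_2=e_2,\qquad\mu_3=Ae_1-e_2+A^2e_3,\qquad z=\mu_k+\sqrt n\,e_{3+J}.
\]
The group $k$ is $1,2,3$ with probabilities $\varepsilon/4$, $1-\varepsilon/2$, $\varepsilon/4$, and $J$ is independent and uniform on $\{1,\ldots,n^3\}$. The classifier $e_1+e_2$ makes no errors.

\subsection{Main findings}

\paragraph{Chance-level accuracy from every initial point}
The first result holds even if Flooding starts at the Bayes classifier.

\begin{thm}[Two Gaussians]\label{thm:gauss}
Assume (\ref{eq:regime}). Let $\theta=\theta_n$ satisfy $0<\theta<1$ for the exponential loss, or $0<\theta\le(\log n)/(4n)$ for the logistic loss. There is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, both of the following hold.
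\begin{enumerate}
\item[(a)] For every $w_0$ and for small $\alpha$, Flooding has $\abs{\lim_t\err{w_t}-1/2}\le\varepsilon_n$.
\item[(b)] For $w_0=0$ and for small $\alpha$, GD and SoftAD have $\lim_t\err{w_t}\le\varepsilon_n$.
\end{enumerate}
For the exponential loss, part (a) holds at any $\theta>0$.
\end{thm}

\paragraph{No flood level repairs the failure}
One might hope to avoid the problem by tuning $\theta$, on validation data or from the Bayes error. The next result rules this out in general, also for the logistic loss at flood levels of constant size.

\begin{thm}[Three groups]\label{thm:groups}
Fix $\varepsilon\in(0,1)$ and either loss, and let $w_0=0$. With probability tending to one as $n\to\infty$, the following holds simultaneously for all $\theta\in(0,\ell(0))$. For small $\alpha$ and all large $t$, Flooding has $\err{w_t}\ge1-\varepsilon$, while GD and SoftAD have $\err{w_t}\le n^{-2}$.
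\end{thm}

\section{Limitations and concluding remarks}\label{sec:conclusion}

For linear classifiers, fixing the mean loss does more than leave the individual losses uncontrolled. The oscillation around the threshold drives them apart, and the norm, the test loss and the accuracy can all suffer as a result. For linearly independent data, the pointwise mechanism of SoftAD prevents this divergence.

Our results cover linear models, which include fixed feature maps and kernels, but not networks that learn their features. They are asymptotic in $t$. The drift has size $\alpha^2$ per step and the divergence is logarithmic, so an early-stopped run may well be accurate. We give no explicit thresholds for $\alpha$ or $\theta_0$. For the logistic loss, Theorem \ref{thm:gauss} needs a small flood level, while Theorem \ref{thm:groups} uses a constructed distribution with exact symmetry. Finally, we treat the full-batch update (\ref{eq:flood}) only. All mini-batches of a given size below $n$ have mean loss $\theta$ only when every loss equals $\theta$, so Flooding with freshly drawn mini-batches may behave more like a pointwise method. Finding the batch size at which the behavior changes is a natural next question.

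\appendix

\section{Bibliographic notes}

\subsection{Ascent-descent methods}

The closest analysis of the Flooding dynamics is the two-step identity of \citet[\S5.1]{karakida23}. \citet{xie22} pointed out that constraining only the average loss can make training unstable, and proposed the pointwise variant iFlood. \citet{holland24} studies when minimizers of these criteria also minimize the error probability. None of these works determines the limit of the iterates.

\subsection{Sources of the techniques}

The growth rate $\log t$ and the use of genericity follow \citet{soudry18}. Programs with the algebraic form of $\mathcal{P}$ occur in their treatment of degenerate data, and in the work of \citet{jt19} on non-separable data. The fact that GD minimizes the dual margin objective is due to \citet{jt21}, and we reprove the continuous-time case that we need.

Following iterates through a projection along gradient flow is an idea of \citet{lwa22} and \citet{alp22}, who project onto minimizers of the loss. The second-order defect of a gradient step is the basis of \citet{bd21}, and \citet{josz26} uses such defects to build Lyapunov functions for discontinuous updates. In our problem the limit lies at infinity, where the drift tends to zero, so any fixed additive error would eventually dominate it. We therefore need an error bound relative to each example's own loss (Lemma \ref{lem:drift}). The last step of Lemma \ref{lem:escape} is in the spirit of the limit-set arguments of \citet{bhs05}.

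\section{Technical appendix}

In \S\S\ref{app:drift}--\ref{app:escape} the data are only assumed separable, and the weights are arbitrary. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the data, the weights, $\theta$ and $w_0$. Unless stated otherwise, they do not depend on $t$, $\alpha$ or $\varepsilon$. We put $\eta=\alpha^2/2$ and $F=\sigma\circ h$.

\subsection{Drift along the level set}\label{app:drift}

Write $w=w_0+Z^\top\beta$. Flooding is then $\beta_{t+1}=\beta_t+\alpha s_t\sigma(\beta_t)$ with $\beta_0=0$. We use two basic facts. First, $\log\ell(m)$ and $\log\psi(\ell(m))$ are $1$-Lipschitz in $m$. Moving $\beta$ by $\delta$ therefore multiplies each $L_i$ and each $\sigma_i$ by $\exp(O(\Abs{\delta}))$. Second, separability gives $\Abs{Z^\top\sigma}\ge\gamma\sum_i\sigma_i$. On the compact set of profiles whose risk lies between two positive constants, $V$ is thus bounded away from zero, and the functions in (\ref{eq:defs}) are smooth.

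It follows that a step changes $R$ by $-2\alpha s_tV(1+O(\alpha))$. For small $\alpha$, the risk moves toward $\theta$ by between $c\alpha$ and $C\alpha$ at each step, possibly overshooting. So there is a first time $t_0$ with $s_{t_0}\ne s_0$, and $\abs{R(w_t)-\theta}=O(\alpha)$ for all $t\ge t_0$.

Let $T_\tau$ be the flow of $\beta'=\sigma(\beta)$, which represents gradient flow on $R$. Along it,
\[
R'=-2V,\qquad\sigma_i'=-\sigma_ig_i.
\]
For $t\ge t_0$, the flow line through $\beta_t$ meets $\{R=\theta\}$ at a unique point $\wt\beta_t$, after a signed time of size $O(\alpha)$. The corresponding weights $\wt w_t$ and profile $\wt L_t$ are within $O(\alpha)$ of $w_t$ and $L(w_t)$.

\begin{lem}\label{lem:drift}
For small $\alpha$, all $t\ge t_0$ and all $i$,
\begin{equation}\label{eq:drift}
\wt\beta_{t+1,i}-\wt\beta_{t,i}=\eta\,\sigma_i(\wt L_t)\left(h_i(\wt L_t)+O(\alpha)\right).
\end{equation}
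Consequently $\Abs{\wt L_{t+1}-\wt L_t}\le C\eta$, and
\begin{equation}\label{eq:lyap}
V(\wt L_{t+1})-V(\wt L_t)=-\eta\Abs{Z^\top F(\wt L_t)}^2+O(\eta\alpha).
\end{equation}
\end{lem}

\begin{proof}
Evaluate $\sigma,g,\lambda,V$ at $\wt\beta_t$. Every point used below is within $O(\alpha)$ of $\wt\beta_t$. At such points $\sigma_i$ changes by a factor $1+O(\alpha)$, and $g,\lambda,V$ change by $O(\alpha)$.

Along the flow, $\beta_i''=-\sigma_ig_i$ and $\beta_i'''=O(\sigma_i)$. Put $y=T_{\alpha s_t}\beta_t$. Since $s_t^2=1$, Taylor's theorem gives
\[
\beta_{t+1,i}-y_i=\eta\sigma_i(g_i+O(\alpha)).
\]
The points $y$ and $\beta_t$ share a flow line, so $\wt\beta_t=T_\tau y$ for some $\tau=O(\alpha)$. During this time the flows started at $y$ and at $\beta_{t+1}$ stay $O(\eta)$ apart, by Gr\"onwall's inequality. Their $i$th velocities thus differ by $O(\eta\sigma_i)$, and so
\[
(T_\tau\beta_{t+1})_i-\wt\beta_{t,i}=\eta\sigma_i(g_i+O(\alpha)).
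\]
As $\nabla_\beta R=-K\sigma$, the risk at $T_\tau\beta_{t+1}$ is
\[
\theta-\eta\,\sigma^\top K(\sigma\circ g)+O(\alpha^3)=\theta-2V\eta\lambda+O(\alpha^3).
\]
We reach $\wt\beta_{t+1}$ by flowing for a further time $-\eta\lambda+O(\alpha^3)$. This adds $-\eta\sigma_i(\lambda+O(\alpha))$ to coordinate $i$, which proves (\ref{eq:drift}).

Finally, $\nabla_\beta V=-K(\sigma\circ g)=-K(F+\lambda\sigma)$, and $\sigma^\top KF=0$ by the definition of $\lambda$. Hence $\ip{\nabla_\beta V}{F}=-\Abs{Z^\top F}^2$, and (\ref{eq:lyap}) follows.
\end{proof}

The last computation also shows that $-Z^\top F$ is the gradient of $V$ restricted to the hypersurface $\{w:R(w)=\theta\}$.

\subsection{Settling of the loss profile}

\begin{lem}\label{lem:settle}
Suppose that $V(\wt L_{t_0})\le v$ for small $\alpha$, where $v$ is fixed. Let $\Omega\subseteq\Delta$ be a compact set containing every profile $L(w)$ with $R(w)=\theta$ and $V\le v$. Put $\mathcal{C}=\{L\in\Omega:Z^\top F(L)=0\}$, and assume $v\notin V(\mathcal{C})$.
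\begin{enumerate}
\item[(i)] For small $\alpha$, we have $V(\wt L_t)\le v$ for all $t\ge t_0$.
\item[(ii)] If $\mathcal{C}$ is finite, then for any $\varepsilon>0$ and small $\alpha$, there is $L^*\in\mathcal{C}$ with $\Abs{\wt L_t-L^*}\le\varepsilon$ for all large $t$.
\end{enumerate}
\end{lem}

\begin{proof}
By compactness, there is $\iota>0$ such that $\Abs{Z^\top F}$ is bounded away from zero on $\Omega\cap\{v-\iota\le V\le v\}$. For small $\alpha$, (\ref{eq:lyap}) shows that a step from this band decreases $V$, and that no step changes $V$ by more than $\iota$. This proves (i).

For (ii), we may assume that distinct points of $\mathcal{C}$ are more than $3\varepsilon$ apart. Let $c_\varepsilon>0$ be a lower bound on $\Abs{Z^\top F}^2$ over the points of $\Omega$ at distance at least $\varepsilon/2$ from $\mathcal{C}$. Put $D=\varepsilon c_\varepsilon/(8C)$, with $C$ from Lemma \ref{lem:drift}. Choose $\omega>0$ such that $2\omega$ is less than $D$ and less than every non-zero gap between values in $V(\mathcal{C})$. Then choose $\varrho<\varepsilon/4$ such that $V$ varies by at most $\omega$ on the $2\varrho$-ball around each point of $\mathcal{C}$.

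Call $t$ a visit to $L\in\mathcal{C}$ if $\Abs{\wt L_t-L}<\varrho$. For small $\alpha$, steps are shorter than $\varrho$, and at any time that is not a visit, $V$ decreases by at least a fixed positive amount. So there are infinitely many visits. If two consecutive visits are to $L$ and $L'$, then $V(L')\le V(L)+2\omega$, and hence $V(L')\le V(L)$.

Suppose that between these visits the profile leaves the $\varepsilon$-ball around $L$, as it must if $L'\ne L$. It then takes at least $\varepsilon/(4C\eta)$ steps at distance between $\varepsilon/2$ and $\varepsilon$ from $L$. Each of them decreases $V$ by at least $\eta c_\varepsilon/2$, so $V(L')\le V(L)+2\omega-D<V(L)$. As $\mathcal{C}$ is finite, this happens only finitely often.
\end{proof}

\subsection{Escape to infinity}\label{app:escape}

\begin{lem}\label{lem:escape}
Let $L^*\in\Delta$ have support $S$, and let $N$ be the complement of $S$. For $i\in N$, let $\zeta_i$ be the component of $z_i$ orthogonal to $\operatorname{span}\{z_j:j\in S\}$. Assume that
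\begin{equation}\label{eq:nocancel}
\sum_{i\in N}p_ih_i(L^*)\zeta_i\ne0\quad\text{for every non-zero }p\ge0.
\end{equation}
Let $\varepsilon$ and $\alpha$ be small enough, and suppose that $\Abs{\wt L_t-L^*}\le\varepsilon$ for all large $t$. If $N$ is empty, the iterates are bounded. Otherwise $L_i(w_t)=O(1/t)$ for $i\in N$, with a constant depending on $\alpha$, and $w_t/\log t\to u=\sum_{i\in N}\nu_i\zeta_i$, where (\ref{eq:kkt}) holds for all $i\in N$.
\end{lem}

\begin{proof}
Constants may now also depend on $L^*$. For large $t$ and $j\in S$, we have $\ip{z_j}{\wt w_t}=\ell^{-1}(L_j^*)+O(\varepsilon)$. So the component of $\wt w_t$ in the span of these $z_j$ is within $O(\varepsilon)$ of a fixed vector. Let $b_t$ be the restriction of $\wt\beta_t$ to $N$, and write $\Gamma b=\sum_{i\in N}b_i\zeta_i$ and $Q=\Gamma^\top\Gamma$. The orthogonal component of $\wt w_t$ is $\Gamma b_t$ plus a constant. Thus $w_t=\Gamma b_t+O(1)$, which settles the case of empty $N$.

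\emph{Step 1: the losses on $N$ are $O(1/t)$.}
For $i\in N$, put
\[
P_{t,i}=\exp(-\ip{\zeta_i}{\wt w_t})=\exp\left(-\ip{\zeta_i}{w_0}-(Qb_t)_i\right).
\]
We have $\ip{z_i-\zeta_i}{\wt w_t}=k_i+O(\varepsilon)$ for a constant $k_i$, and $\wt L_{t,i}\le\varepsilon$. For either loss, it follows that $P_t=O(1)$ and $\sigma_i(\wt L_t)=\pi_ie^{-k_i}P_{t,i}(1+O(\varepsilon))$. Put $a_i=\pi_ie^{-k_i}h_i(L^*)$, which is non-zero by (\ref{eq:nocancel}). Then (\ref{eq:drift}) becomes
\begin{equation}\label{eq:reduced}
b_{t+1,i}-b_{t,i}=\eta P_{t,i}\left(a_i+O(\varepsilon+\alpha)\right).
\end{equation}
Expanding the exponential gives
\begin{equation}\label{eq:dP}
P_{t+1}-P_t=-\eta\,P_t\circ Q(a\circ P_t)+O\!\left(\eta(\varepsilon+\alpha)\Abs{P_t}^2\right).
\end{equation}
By (\ref{eq:nocancel}) and compactness, $\Abs{\Gamma(a\circ P)}^2\ge2c\Abs{P}^2$ for all $P\ge0$. For small $\varepsilon$ and $\alpha$, the quantity $W_t=\ip{a}{P_t}$ therefore satisfies
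\[
W_{t+1}\le W_t-c\eta\Abs{P_t}^2.
\]
Since $W_t$ is bounded, $\sum_t\Abs{P_t}^2$ is finite, so $P_t\to0$ and $W_t\to0$. Summing from $t$ onward gives $W_t\ge c\eta\sum_{s\ge t}\Abs{P_s}^2>0$. Summing (\ref{eq:dP}) in the same way gives
\[
\Abs{P_t}\le C\eta\sum_{s\ge t}\Abs{P_s}^2=O(W_t).
\]
Also $W_t\le\Abs{a}\Abs{P_t}$, so $W_{t+1}\le W_t-c'\eta W_t^2$ for some $c'>0$. Hence $1/W_t$ grows by at least $c'\eta$ per step. From here on $\alpha$ is fixed and constants may depend on it. We have shown that $\Abs{P_t}=O(1/t)$, and so $L_i(w_t)=O(1/t)$ for $i\in N$.

\emph{Step 2: limits on the logarithmic time scale.}
Let $B$ be the piecewise linear curve with $B(\log t)=b_t$ for large $t$. By (\ref{eq:reduced}) and Step 1,
\[
\abs{B_i'(\tau)}\le C\exp\left(\tau-(QB(\tau))_i\right),\qquad QB(\tau)\ge(\tau-C)\one.
\]
In particular, $B$ is Lipschitz. For any $\tau_k\to\infty$, the curves $\tau\mapsto B(\tau_k\tau)/\tau_k$ thus have a subsequence that converges locally uniformly on $(0,\infty)$ to a Lipschitz curve $Y$. By the two bounds above, $\rho(\tau)=QY(\tau)-\tau\one$ is non-negative, and $Y_i$ is locally constant wherever $\rho_i>0$.

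At a point $\tau$ where $Y$ is differentiable, write $x=Y'(\tau)$ and $y=Y(\tau)/\tau$. If $x_i\ne0$, then $\rho_i(\tau)=0$. This is a minimum of $\rho_i$, so $\rho_i'(\tau)=0$ as well. That is,
\begin{equation}\label{eq:compl}
x_i\ne0\quad\Longrightarrow\quad(Qy)_i=(Qx)_i=1.
\end{equation}
This has two consequences. First, with $I$ the support of $x$, the vector $\Gamma x$ lies in the span of $\{\zeta_i:i\in I\}$ and has inner product one with each of these $\zeta_i$. At most one vector does so for each $I$, so $\Gamma x$ belongs to a fixed finite set $\mathcal{U}$. Second, $x^\top Q(x-y)=0$. Since $\tau y'=x-y$, we get
\[
\tau\frac{d}{d\tau}\Abs{\Gamma y}^2=2y^\top Q(x-y)=-2\Abs{\Gamma(x-y)}^2.
\]
So $\Abs{\Gamma y}$ is non-increasing. If it is constant on an interval, then $\Gamma y=\Gamma x\in\mathcal{U}$ almost everywhere there, and by continuity $\Gamma y\in\mathcal{U}$ on the whole interval.

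\emph{Step 3: convergence.}
Put $H(\tau)=\Abs{\Gamma B(\tau)}/\tau$. This function is bounded, and $\abs{H'(\tau)}\le C/\tau$. Suppose that it does not converge. Choose $H_1<H_2$ strictly between its lower and upper limits, with $H_2$ not the norm of any point of $\mathcal{U}$. There are times $\tau_k\to\infty$ at which $H$ first reaches $H_2$ after being equal to $H_1$. By the bound on $H'$, there is $\xi\in(0,1)$ such that $H\le H_2$ on every interval $[\xi\tau_k,\tau_k]$. A limit curve along this sequence has $\Abs{\Gamma y}\le H_2$ on $[\xi,1]$, with equality at $1$. Being non-increasing, $\Abs{\Gamma y}$ equals $H_2$ on $[\xi,1]$. By Step 2, this contradicts the choice of $H_2$.

So $H$ converges. Every limit curve then has constant $\Abs{\Gamma y}$, which gives $\Gamma Y(1)\in\mathcal{U}$. The bounded continuous curve $\Gamma B(\tau)/\tau$ therefore has all its limit points in a finite set, and so it converges to some $u$. Hence $w_t/\log t\to u$.

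Let $\nu$ be a limit point of $b_t/\log t$, so that $u=\Gamma\nu$. Step 1 gives $\ip{z_i}{u}=\ip{\zeta_i}{u}\ge1$ for $i\in N$. If this inequality is strict, then $P_{t,i}$ is summable, so $b_{t,i}$ is bounded and $\nu_i=0$. Lastly, the increments in (\ref{eq:reduced}) have the sign of $a_i$, so $\nu_ih_i(L^*)\ge0$.
\end{proof}

\subsection{Proofs for \S\ref{sec:bias}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Arrival at the flood level.}
Let $f=-\ell^{-1}(nR)$, and write $m=Zw$. For the exponential loss, $f=\log\sum_ie^{-m_i}$. For the logistic loss, $f=\log\sum_{I\ne\emptyset}\exp(-\sum_{i\in I}m_i)$. In both cases $f$ is convex, and
\[
\nabla f=\frac{n\nabla R}{\psi(nR)},\qquad\frac{\Abs{\nabla R}}{R}\le\Abs{\nabla f},\qquad f\ge-\min_im_i\ge-\ip{Z^\top p^*}{w}.
\]
The gradient flow of $f$ from $w_0$ traces the same curve as that of $R$. Along it $R\to0$, since $V$ is bounded away from zero as long as $R$ is. By convexity, $\Abs{\nabla f}$ is non-increasing along this flow. The non-negative quantity $f+\ip{Z^\top p^*}{w}$ has derivative at most $-\Abs{\nabla f}(\Abs{\nabla f}-\gamma)$, so the limit of $\Abs{\nabla f}$ is at most $\gamma$.

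For $\theta<R(w_0)$, let $w^\theta$ be the point of this curve with risk $\theta$. We have shown that $2V(L(w^\theta))\le(\gamma^2+o(1))\theta^2$ as $\theta\to0$. Until time $t_0$, Flooding is the Euler scheme for the gradient flow of $R$, so $\wt w_{t_0}\to w^\theta$ as $\alpha\to0$. Hence for any $\delta>0$, for small $\theta$ and then small $\alpha$,
\begin{equation}\label{eq:arrive}
2V(\wt L_{t_0})\le(\gamma^2+\delta/2)\theta^2.
\end{equation}

\emph{Profiles with a small gradient.}
Let $\Delta_\delta=\{L\in\Delta:2V\le(\gamma^2+\delta)\theta^2\}$, and use the coordinates $p=L/(n\theta)$. As $\theta\to0$, we have $\sigma/\theta\to p$ uniformly, together with two derivatives. So $2V/\theta^2\to\Abs{Z^\top p}^2$ in $C^2$. Likewise, $h/\theta$ converges uniformly to a continuous function of $p$, whose value at $p^*$ is $\gamma^2(Z\wh w-\one)$. Recall that $p^*$ is the unique minimizer of $\Abs{Z^\top p}$, and that the support vectors are linearly independent. We can thus fix $\delta$, and then $\theta_0$, such that for $\theta<\theta_0$:
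\begin{itemize}
\item every $L\in\Delta_\delta$ has $\Abs{p-p^*}\le\varepsilon/2$, has $p_i\ge p_i^*/2$ for $i\in\wh S$, and has $h_i>0$ for $i\notin\wh S$;
\item $V$ is strictly convex on the face of $\Delta$ with support $\wh S$.
\end{itemize}
We will apply Lemma \ref{lem:settle} with a value $v$ such that $\gamma^2+\delta/2<2v/\theta^2<\gamma^2+\delta$, as (\ref{eq:arrive}) permits. In both cases below, its part (i) keeps $\wt L_t$ in $\Delta_\delta$, which proves (a).

\emph{The case $\mathcal{P}\ne\emptyset$.}
Take $\Omega=\Delta_\delta$, and let $u'\in\mathcal{P}$. Suppose $L\in\Omega$ has $Z^\top F=0$. Then $\sum_{i\notin\wh S}\sigma_ih_i\ip{z_i}{u'}=0$, which forces $L_i=0$ off $\wh S$. Independence of the support vectors now gives $F=0$. So $L$ is a critical point of $V$ on the open face with support $\wh S$, and there is at most one such point. We can therefore choose $v\notin V(\mathcal{C})$, and Lemma \ref{lem:settle}(ii) applies, with $L^*$ supported on $\wh S$.

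Condition (\ref{eq:nocancel}) follows by taking the inner product with $u'$, so Lemma \ref{lem:escape} applies. If every example is a support vector, the iterates are bounded and $\wh u=0$. Otherwise $w_t/\log t\to u\in\mathcal{P}$, with $u\ne0$ and $\nu\ge0$. For every $u'\in\mathcal{P}$, (\ref{eq:kkt}) gives
\[
\ip{u}{u'}=\sum_{i\notin\wh S}\nu_i\ip{z_i}{u'}\ge\sum_{i\notin\wh S}\nu_i=\Abs{u}^2.
\]
Hence $u=\wh u$.

\emph{The case $\mathcal{P}=\emptyset$.}
Here $n>d$. We claim that no $u\ne0$ has $Zu\ge0$ with equality on $\wh S$. Such a $u$ would be orthogonal to fewer than $d$ examples, and these are linearly independent. A small perturbation of $u$ would then keep equality on $\wh S$ and make all other inequalities strict. After scaling, this gives a point of $\mathcal{P}$, so the claim holds.

On the closed set $\Sigma=\{w:L(w)\in\Delta_\delta\}$, all margins are bounded below, and those on $\wh S$ are bounded above. By the claim, $\Sigma$ is compact. Take $\Omega=L(\Sigma)$. The set $V(\mathcal{C})$ consists of critical values of a smooth function on $\{R=\theta\}$, so it is null by Sard's theorem. Choosing $v$ outside it, Lemma \ref{lem:settle}(i) keeps $\wt w_t$ in $\Sigma$. This completes (b) and (c).
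\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:softad}]
Let $w^*$ be the claimed limit, and put $\delta_i=\ip{z_i}{w_t-w^*}$. The update is $w_{t+1}=w_t+\alpha Z^\top f$, where $f_i=\phi(L_i-\theta)\sigma_i$. Each $f_i$ is a smooth function of $\delta_i$ with the opposite sign, and it vanishes only at $\delta_i=0$. On the ball of radius $\Abs{w_0-w^*}$ around $w^*$, we have $\abs{f_i}\le C\abs{\delta_i}$. For $\alpha\le1/(C\Abs{K})$, induction gives
\[
\Abs{w_{t+1}-w^*}^2\le\Abs{w_t-w^*}^2-\alpha\sum_i\abs{f_i\delta_i}.
\]
So the iterates stay in the ball and $f_i\delta_i\to0$, whence $\delta_i\to0$ for all $i$. Since $w_t-w^*$ lies in the span of the examples, $w_t\to w^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We use the parametric transversality theorem \citep[Ch.~2, \S3]{gp74}: if zero is a regular value of a smooth map $G(\xi,K)$, then it is a regular value of $G(\cdot,K)$ for almost every $K$.

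Fix a support $S$, and let $I$ be either $S$ or $S\cup\{j\}$ with $j\notin S$. For $L$ in the open face with support $S$, $\lambda'\in\RR$ and $K$ positive definite, let $G=(g_i-\lambda')_{i\in I}$. For $i\in S$, varying $K_{ii}$ changes component $i$ only, at a non-zero rate. Varying $K_{jk}=K_{kj}$ for some $k\in S$ does the same for component $j$, because $\sigma_j=0$. So $G$ is a submersion. The variables $(L,\lambda')$ have dimension $\abs{S}$. For almost every $K$, the zeros of $G(\cdot,K)$ are thus isolated when $I=S$, and absent when $I=S\cup\{j\}$.

The second fact says that $h_j\ne0$ off the support of every critical profile. If infinitely many critical profiles had the same support $S$, they would accumulate at a critical profile with $h_i=0$ for all $i\in S$. Its support cannot be $S$, by the first fact, and cannot be smaller, by the second. So almost every $K$ is regular. The map $Z\mapsto ZZ^\top$ is a submersion on matrices of rank $n$, so almost every $Z$ is regular too.

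For independent data, $Z^\top F=0$ holds exactly at the critical profiles. Apply Lemma \ref{lem:settle}(ii) with $\Omega=\Delta$ and $v>\max_\Delta V$. At each critical profile the $\zeta_i$ are independent and $h_i\ne0$ off the support, so (\ref{eq:nocancel}) holds. Lemma \ref{lem:escape} gives the result, since rewriting $\sum_{i\in N}\nu_i\zeta_i$ as a combination of the examples leaves the coefficients on $N$ unchanged.
\end{proof}

\subsection{Proofs for \S\ref{sec:stat}}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
All probabilistic statements below hold with probability tending to one, on events that do not depend on $w_0$ or $\alpha$. The data are almost surely independent and regular.

Write $Z=\one\mu^\top+\Xi$, with $\Xi$ standard Gaussian. The singular values of $\Xi$ lie within $2\sqrt n$ of $\sqrt d$ \citep[Thm.~II.13]{ds01}, and $\Abs{\Xi\mu}\le2\sqrt n\Abs{\mu}$. With (\ref{eq:regime}), this gives
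\[
K=d(I+E),\qquad\Abs{E}\le O(\kappa^{-1/2})+\frac{\Abs{\mu}^2+4\Abs{\mu}}{\kappa}\le\delta,\qquad\text{where }\delta=\frac{2\Abs{\mu}^2}{\kappa}.
\]
Put $\chi=\Abs{\mu}^2/\sqrt\kappa$. Then $\chi\to\infty$, $\delta\to0$ and $\delta\chi\to0$. With $\Phi$ the standard normal distribution function, $\err{u}=\Phi(-\ip{\mu}{u}/\Abs{u})$ for $u\ne0$. Since $Z\mu=\Abs{\mu}^2\one+\Xi\mu$ and $\Abs{\mu}/\sqrt\kappa\to0$, we have, uniformly over $u=Z^\top\nu\ne0$,
\begin{equation}\label{eq:snr}
\frac{\ip{\mu}{u}}{\Abs{u}}=(1+o(1))\,\chi\,\frac{\ip{\one}{\nu}}{\sqrt n\Abs{\nu}}+o(1).
\end{equation}

\emph{GD and SoftAD.}
For GD we may take $\nu=p^*$. Comparing with the uniform probability vector gives $(1-\delta)\Abs{p^*}^2\le(1+\delta)/n$. For SoftAD we may take $\nu=q=(I+E)^{-1}\one$, because $\ell^{-1}(\theta)>0$. In both cases the last fraction in (\ref{eq:snr}) tends to one, which proves (b).

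\emph{Many coordinates of $q$ are negative.}
Let $\Pi$ be the projection orthogonal to $\one$, and write $q=\bar q\one+\Pi q$, where $\bar q=1+o(1)$. Since $\Pi Kq=0$, we have $\Abs{\Pi q}\ge\bar q\Abs{\Pi K\one}/\Abs{K}$. Now $\Pi K\one=(\Pi\Xi)(Z^\top\one)$, and these two factors are independent. Thus $\Abs{\Pi K\one}^2$ is $\one^\top K\one=(1+o(1))nd$ times a chi-squared variable with $n-1$ degrees of freedom. It follows that
\[
\Abs{\Pi q}\ge(1-o(1))\sqrt{n/\kappa}.
\]
The law of $Z$ is invariant under left multiplication by orthogonal matrices that fix $\one$. So $\Pi q/\Abs{\Pi q}$ has the law of $\Pi G/\Abs{\Pi G}$, with $G$ standard Gaussian in $\RR^n$. The average of the $G_i$ is $o(1)$, and $\Abs{\Pi G}=(1+o(1))\sqrt n$. As $\kappa\ll\log n$, at least $n\Phi(-3\sqrt\kappa)/2=n^{1-o(1)}$ of the $G_i$ are below $-3\sqrt\kappa$. Hence at least $n^{1-o(1)}$ coordinates satisfy $q_i\le1-3+o(1)\le-1$.

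\emph{Flooding diverges.}
Every $L\in\Delta$ has $\Abs{r-\one}\le n^{1/4}$. This is trivial for the exponential loss, and for the logistic loss it follows from $\sum_i(e^{L_i}-1)\le e^{n\theta}-1$. By (\ref{eq:crit}), a critical profile of full support would satisfy
\[
0<d\sigma/\lambda=q+(I+E)^{-1}(r-\one).
\]
The last vector has norm at most $2n^{1/4}$, so at most $4\sqrt n$ of its coordinates exceed one. This contradicts the previous step. By Theorem \ref{thm:general}, $w_t/\log t\to u=Z^\top\nu\ne0$, and so $\err{w_t}\to\err{u}$.

\emph{The limit carries no signal.}
Let $S$ be the support of $L^*$, let $N$ be its complement, and let $N_+=\{i\in N:h_i(L^*)>0\}$. Subscripts denote restrictions to these sets. At $L^*$, (\ref{eq:crit}) gives $\sigma_S=\lambda K_{SS}^{-1}r_S$, so $\Abs{\sigma}\le2\lambda\sqrt n/d$. Since $\sigma_N=0$,
\[
\Abs{(K\sigma)_N}=d\Abs{(E\sigma)_N}\le2\delta\lambda\sqrt n.
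\]
Each $i\in N_+$ has $(K\sigma)_i>\lambda$, so $\abs{N_+}\le4\delta^2n$.

Next, $\ip{z_i}{u}=d(\nu_i+(E\nu)_i)$. On $S$ this is zero. On $N\setminus N_+$ it is positive, while $\nu_i\le0$ by regularity and (\ref{eq:kkt}). In both cases $\abs{\nu_i}\le\abs{(E\nu)_i}$. Therefore
\[
\abs{\ip{\one}{\nu}}\le\sqrt{\abs{N_+}}\Abs{\nu}+\sqrt n\Abs{E\nu}\le3\delta\sqrt n\Abs{\nu}.
\]
As $\delta\chi\to0$, (\ref{eq:snr}) gives $\err{u}=1/2+o(1)$, uniformly over all possible limits. The proof of (a) did not use $\theta<1$ for the exponential loss.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:groups}]
With probability tending to one, the sampled indices $J$ are distinct, and each group makes up a fraction $\pi_k\ge\varepsilon/8$ of the sample. We work on this event, which does not depend on $\theta$.

\emph{Reduction to three examples.}
Let $\bar z_k$ be the mean of the examples in group $k$. Each example differs from its group mean by a vector orthogonal to all three means. From $w_0=0$, Flooding therefore coincides with Flooding on $\bar z_1,\bar z_2,\bar z_3$ with weights $\pi_k$. Let $K$ now denote their Gram matrix. The vectors $\bar z_k-\mu_k$ are orthogonal to each other and to $\mu_1,\mu_2,\mu_3$, and have squared norms $1/\pi_k$. Hence
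\begin{equation}\label{eq:test}
\ip{\mu_k}{w}=\ip{\bar z_k}{w}-\nu_k/\pi_k\qquad\text{for }w=\textstyle\sum_j\nu_j\bar z_j.
\end{equation}
The left side is the margin of a test example from group $k$ whose index $J$ was not sampled. The index is unsampled with probability $1-n^{-2}$.

We have $\bar z_1\perp\bar z_2$, and $K_{kk}=1+1/\pi_k\le M$ for $k=1,2$. Also
\[
\bar z_3=a\bar z_1-b\bar z_2+\zeta,\qquad a=A/K_{11}\in[5M,A],\qquad b=1/K_{22}\in(0,1),
\]
where $\zeta$ is orthogonal to $\bar z_1$ and $\bar z_2$, and $\Abs{\zeta}\ge A^2$.

\emph{GD and SoftAD.}
The vector $\bar z_1/K_{11}+\bar z_2/K_{22}$ has margins $1$, $1$ and $a-b>1$ on the three groups. It is a positive combination of examples with margin one, so it equals $\wh w$. It satisfies $\ip{\mu_k}{\wh w}\ge1/M$ for all $k$. The limit of SoftAD is a positive multiple of
\[
w^\circ=\wh w-(a-b-1)\zeta/\Abs{\zeta}^2,
\]
since this vector lies in the span of the sample and has all margins equal to one. As $\Abs{w^\circ-\wh w}\le1/A<1/M$, we have $\ip{\mu_k}{w^\circ}>0$ for $k=1,2$. The coefficient of $\bar z_3$ in $w^\circ$ is negative, so (\ref{eq:test}) gives the same for $k=3$. Both methods thus eventually have error at most $n^{-2}$.

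\emph{Critical profiles.}
Take a critical profile with support $S$, and put $v=K\sigma$. For the logistic loss, $L_k\le\theta/\pi_k\le(8/\varepsilon)\log2$. So $1\le r_k\le M$ for either loss, and (\ref{eq:crit}) gives $\lambda\le v_k\le M\lambda$ for $k\in S$. Moreover,
\[
v_2=K_{22}(\sigma_2-b\sigma_3),\qquad v_3=av_1-bv_2+\sigma_3\Abs{\zeta}^2.
\]
If $2\notin S$, then $v_2\le0$ and $h_2<0$. In particular, $v_2\le M\lambda$ always holds. There are three cases.
\begin{itemize}
\item If $1\in S$, then $v_3\ge4M\lambda$. So $3\notin S$ and $h_3>0$.
\item If $1\notin S$ and $3\in S$, then $av_1\le2M\lambda$. So $h_1<0$.
\item If $S=\{2\}$, then $v_1=0$ and $v_3<0$. So $h_1<0$ and $h_3<0$.
\end{itemize}
Thus no critical profile has full support, and $h_k\ne0$ off the support. Inside an edge $\{j,k\}$ of $\Delta$, the critical profiles are the zeros of the analytic function $g_j-g_k$. Vertices are critical, so by the above this function is non-zero at both ends of the edge. It has finitely many zeros, and the problem is regular for every $\theta$ under consideration.

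\emph{The limit of Flooding.}
Theorem \ref{thm:general} gives a limit $u=\sum_k\nu_k\bar z_k\ne0$ and a support $S$. Since $\Abs{u}^2=\sum_{k\notin S}\nu_k\ip{\bar z_k}{u}$, some $k\notin S$ has $\nu_k>0$, and hence $h_k>0$. By the cases above, $k=3$.

Now $\ip{\bar z_2}{u}=K_{22}(\nu_2-b\nu_3)$. If $2\notin S$, then $h_2<0$ gives $\nu_2\le0$, so this margin is negative, contrary to (\ref{eq:kkt}). Hence $2\in S$, the margin is zero, and $\nu_2=b\nu_3>0$. By (\ref{eq:test}), $\ip{\mu_2}{u}<0$. For all large $t$, Flooding therefore misclassifies every test example of group $2$ with an unsampled index. Its error is at least $(1-\varepsilon/2)(1-n^{-2})$, which exceeds $1-\varepsilon$ for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ardeshir et~al.(2021)]{ash21}
N.~Ardeshir, C.~Sanford and D.~Hsu. Support vector machines and linear regression coincide with very high-dimensional features. \emph{NeurIPS}, 2021.

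\bibitem[Arora et~al.(2022)]{alp22}
S.~Arora, Z.~Li and A.~Panigrahi. Understanding gradient descent on the edge of stability in deep learning. \emph{ICML}, 2022.

\bibitem[Barrett and Dherin(2021)]{bd21}
D.~Barrett and B.~Dherin. Implicit gradient regularization. \emph{ICLR}, 2021.

\bibitem[Bena\"im et~al.(2005)]{bhs05}
M.~Bena\"im, J.~Hofbauer and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM Journal on Control and Optimization}, 44(1), 2005.

\bibitem[Chatterji and Long(2021)]{cl21}
N.~Chatterji and P.~Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR}, 22, 2021.

\bibitem[Davidson and Szarek(2001)]{ds01}
K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem[Guillemin and Pollack(1974)]{gp74}
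V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem[Holland(2024)]{holland24}
M.~J. Holland. Criterion collapse and loss distribution control. \emph{ICML}, 2024. arXiv:2402.09802.

\bibitem[Holland and Nakatani(2024)]{hn24}
M.~J. Holland and K.~Nakatani. Soft ascent-descent as a stable and flexible alternative to flooding. \emph{NeurIPS}, 2024. arXiv:2310.10006.

\bibitem[Hsu et~al.(2021)]{hsu21}
D.~Hsu, V.~Muthukumar and J.~Xu. On the proliferation of support vectors in high dimensions. \emph{AISTATS}, 2021.

\bibitem[Ishida et~al.(2020)]{ishida20}
T.~Ishida, I.~Yamane, T.~Sakai, G.~Niu and M.~Sugiyama. Do we need zero training loss after achieving zero training error? \emph{ICML}, 2020. arXiv:2002.08709.

\bibitem[Ji and Telgarsky(2019)]{jt19}
Z.~Ji and M.~Telgarsky. The implicit bias of gradient descent on nonseparable data. \emph{COLT}, 2019.

\bibitem[Ji and Telgarsky(2021)]{jt21}
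Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. \emph{ALT}, 2021. arXiv:1906.04540.

\bibitem[Josz(2026)]{josz26}
C.~Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.

\bibitem[Karakida et~al.(2023)]{karakida23}
R.~Karakida, T.~Takase, T.~Hayase and K.~Osawa. Understanding gradient regularization in deep learning: efficient finite-difference computation and implicit bias. \emph{ICML}, 2023. arXiv:2210.02720.

\bibitem[Li et~al.(2022)]{lwa22}
Z.~Li, T.~Wang and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022. arXiv:2110.06914.

\bibitem[Soudry et~al.(2018)]{soudry18}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018. arXiv:1710.10345.

\bibitem[Xie et~al.(2022)]{xie22}
Y.~Xie, Z.~Wang, Y.~Li, C.~Zhang, J.~Zhou and B.~Ding. iFlood: a stable and effective regularizer. \emph{ICLR}, 2022.

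\end{thebibliography}

\end{document}
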